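# Samplewise gain of piecewise linear estimators of the quantile function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanke and Bosq (2021) considered i.i.d. data with a positive $C^1$ density $f$ on a compact interval. They proved that joining the midpoints of the steps of the sample quantile function lowers its mean integrated squared error by $J/(4n^2)+\mathcal O(n^{-5/2})$, where $J=\int 1/f$. We remove the expectation from this statement. Assume only that the quantile function is absolutely continuous and that the integral $J$ of its squared derivative is finite. For any $\tau<J/12$, the integrated squared error itself drops by at least $\tau/n^2$ for *every* large data set in the support whose empirical distribution is close enough to the true one. The constant $1/12$ is optimal. For i.i.d. data, $n^2$ times the gain tends to $J/4$ in $L^1$, and it falls below any smaller constant with exponentially small probability. We also bound the probability of no gain for i.i.d. data from an arbitrary distribution with finite variance. The bound tends to zero for every compactly supported law, however irregular, with enough mass near its endpoints. In contrast, for a positive continuous density on a compact interval, each other standard plotting position gives a gain with probability tending to $1/2$.

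## 1. Introduction

Let $F$ be a distribution function and $Q=F^{-1}$ its quantile function. Given data $X_1,\dots,X_n$ with order statistics $X_1^*\le\dots\le X_n^*$ and empirical distribution function $F_n$, the usual estimator of $Q$ is the step function $F_n^{-1}$, equal to $X_k^*$ on $]\frac{k-1}n,\frac kn]$. Hazen (1914) proposed the positions $\frac{k-1/2}{n}$ for the order statistics, which lead to a polygon through the midpoints of the steps. Blanke and Bosq (2021) extend this polygon to $[0,1]$ in two ways, $G_{n1}^{-1}$ and $G_{n2}^{-1}$. Define the gain
$$D_{nj}=\int_0^1(F_n^{-1}-Q)^2\,dt-\int_0^1(G_{nj}^{-1}-Q)^2\,dt .$$
Their Theorem 2.4 states that, for i.i.d. data whose density $f$ is positive and $C^1$ on its support $[a,b]$,
$$\mathbb E\,D_{nj}=\frac{J}{4n^2}+\mathcal O(n^{-5/2}),\qquad J=\int_a^b\frac{dx}{f(x)}. \tag{1}$$

Formula (1) does not tell how often interpolation helps. Both errors are random and of order $n^{-1}$, so a mean difference of order $n^{-2}$ could be lost in the fluctuations. We show that this happens for all the other standard plotting positions, but not for Hazen's. If $J<\infty$, the gain is present in every large sample that is close to $F$, whatever the dependence between the observations. For i.i.d. data, it remains present with probability tending to one for many laws with $J=\infty$, including discrete and singular ones.

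Most comparisons of quantile estimators concern expected losses. Mudholkar and Hutson (1997) expand the mean squared error of interpolated quartiles. Reiss (1980), Falk (1984) and Sheather and Marron (1990) obtain larger mean gains from smoothness assumptions and a smoothing parameter. The probability that one estimator is closer to the target than another is the criterion of Pitman (1937); see Zieliński (2004) for a single quantile. Lando and Tedesco (2026) prove an inequality valid for each sample, but it compares a transformed empirical distribution with the transformed $F$, and not with $F$ itself. Our loss is the squared Wasserstein distance, studied for $F_n$ by Bobkov and Ledoux (2019). We know of no earlier samplewise version of (1).

Section 2 gives an exact formula for the gain, followed by the main result, Theorem 2.4. Arbitrary distributions are treated in Theorem 2.7 and other plotting positions in Theorem 2.9. Section 3 discusses the scope of the results, and the appendix contains the longer probabilistic proofs.

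## 2. The piecewise linear estimators

### 2.1. Definition

Throughout, $F$ is nondegenerate with finite variance, $a=Q(0+)$ and $b=Q(1-)$ are the endpoints of its support, $n\ge4$, and the data lie between $a$ and $b$. They are random only when we say so.

Set $J=\int_0^1q^2$ if $Q$ is locally absolutely continuous on $]0,1[$ with derivative $q$, and $J=\infty$ otherwise. This agrees with (1) when $F$ has a density that is positive almost everywhere on $]a,b[$. Since $(b-a)^2\le J$, a finite $J$ implies a compact support.

**Definition 2.1.** *For $j=0,1,2$, the continuous function $G_{nj}^{-1}$ interpolates linearly the points $(\frac{k-1/2}n,X_k^*)$, $k=1,\dots,n$. On each of $[0,\frac1{2n}]$ and $[1-\frac1{2n},1]$:*

- *$G_{n0}^{-1}$ is constant;*
- *$G_{n1}^{-1}$ is linear, with $G_{n1}^{-1}(0)=a$ and $G_{n1}^{-1}(1)=b$;*
- *$G_{n2}^{-1}$ prolongs the adjacent segment.*

The first estimator is Definition 5 of Hyndman and Fan (1996). The other two are those of Blanke and Bosq (2021). Whenever $j=1$ or $2$, we assume that $a$ and $b$ are finite.

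### 2.2. First properties

For $1\le k\le n-1$, put
$$S_k=X_{k+1}^*-X_k^*,\qquad z_k=Q\big(\tfrac{k+1/2}n\big)-Q\big(\tfrac{k-1/2}n\big),\qquad w_k=\int(1-2|nt-k|)_+^2\,dQ(t),$$
so that $0\le w_k\le z_k$. Put also $S_0=X_1^*-a$ and $S_n=b-X_n^*$. If $j=1,2$, let $z_0=Q(\frac1{2n})-a$ and $z_n=b-Q(1-\frac1{2n})$. If $j=0$, let $z_0=z_n=0$.

We write $S$ for the vector $(S_k)_{2\le k\le n-2}$. Vectors are extended by zeros, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell^2(\mathbb Z)$.

**Lemma 2.2.** *For all data,*
$$4nD_{n0}=\sum_{k=1}^{n-1}\Big(\frac23S_k^2-S_kw_k\Big). \tag{2}$$
*For $j=0,1,2$,*
$$4nD_{nj}=\frac23\|S\|^2-\langle S,w\rangle+r_{nj}, \tag{3}$$
*where*
$$-(z_0^2+z_1^2+z_{n-1}^2+z_n^2)\le r_{nj}\le2(S_0^2+S_1^2+S_{n-1}^2+S_n^2).$$

*Proof.* With $\delta=G_{nj}^{-1}-F_n^{-1}$, we have $D_{nj}=-\int\delta^2-2\int\delta(F_n^{-1}-Q)$. On the interval $t=(k+u)/n$, $|u|<\frac12$, one has $\delta=S_k(u+\frac12-\mathbb I_{u>0})$. Its primitive $S_k(1-2|u|)^2/(8n)$ vanishes at both ends. Over this interval,
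$$\int\delta^2=\frac{S_k^2}{12n},\qquad\int\delta F_n^{-1}=-\frac{S_k^2}{8n},\qquad\int\delta\,Q=-\frac{S_kw_k}{8n}.$$
The first two integrals already appear in Blanke and Bosq (2021), and the third is an integration by parts. This gives (2).

Let $I_n=\int_0^{1/2n}(1-2nt)(Q(t)-a)\,dt$, so that $0\le I_n\le z_0/(4n)$ when $j=1,2$. The contribution of $[0,\frac1{2n}]$ to $D_{nj}$ is
$$\frac{S_0^2}{3n}-2S_0I_n\quad(j=1),\qquad\qquad-\frac{S_1^2}{24n}+\frac{S_0S_1}{4n}-S_1I_n\quad(j=2). \tag{4}$$
Multiply by $4n$ and add the term $k=1$ of (2). For $j=0,1,2$ respectively, the result is at least
$$\tfrac23S_1^2-S_1z_1,\qquad\tfrac43S_0^2-2S_0z_0+\tfrac23S_1^2-S_1z_1,\qquad\tfrac12S_1^2-S_1(z_0+z_1).$$
Each of these is at least $-(z_0^2+z_1^2)$. The upper bound follows by dropping negative terms, and the right end is symmetric. □

We measure the distance from the data to $F$, and the size of the spacings, by
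$$d_n=\int|F_n-F|\,dx=\int_0^1|F_n^{-1}-Q|\,dt,\qquad y_n=\sqrt n\,\|S\|.$$

**Proposition 2.3.** *Let $J<\infty$ and $\eta>0$. There are $\varepsilon>0$ and $n_0$ such that, for all data with $n\ge n_0$ and $d_n\le\varepsilon$,*
$$y_n\ge\sqrt J-\eta\qquad\text{and}\qquad\big|n\langle S,w\rangle-J/3\big|\le\eta(1+y_n).$$

*Proof.* Let $s_n$ and $\omega_n$ be the step functions equal to $nS_k$ and $nw_k$ on $]\frac{k-1/2}n,\frac{k+1/2}n[$ for $2\le k\le n-2$, and zero elsewhere. Then $\|s_n\|_{L^2}=y_n$ and $\int s_n\omega_n=n\langle S,w\rangle$.

The linear map $q\mapsto\omega_n$ is a contraction of $L^2$, and $\omega_n\to q/3$ in $L^2$ when $q$ is continuous. Hence this convergence holds for every $q\in L^2$.

Let $\varphi$ be $C^1$ with compact support in $]0,1[$. For large $n$, $s_n$ is the derivative of $G_{n0}^{-1}$ on this support. Moreover $\int|G_{n0}^{-1}-Q|\le d_n+(b-a)/n$. Integrating $\int(s_n-q)\varphi$ by parts, we obtain
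$$\Big|\int s_nq-J\Big|\le\|q-\varphi\|_{L^2}\,(y_n+\sqrt J)+\|\varphi'\|_\infty\Big(d_n+\frac{b-a}n\Big).$$
Given $\eta'>0$, choose $\varphi$, and then $\varepsilon$ and $n_0$, so that the right side is at most $\eta'(1+y_n)$. For $\eta'$ small, the first claim follows from $\int s_nq\le y_n\sqrt J$, and the second from $\omega_n\to q/3$. □

### 2.3. Integrated squared error

Our main result needs no smoothness beyond $J<\infty$, and its first part involves no probability.

**Theorem 2.4.** *Let $j\in\{0,1,2\}$.*

*1) Suppose that $J<\infty$. For every $\tau<J/12$, there are $\varepsilon>0$ and $n_0$, depending only on $F$ and $\tau$, such that*
$$D_{nj}\ge\frac{\tau}{n^2}\qquad\text{for all data with } n\ge n_0\text{ and }d_n\le\varepsilon .$$
*This is false for every $\tau>J/12$.*

*2) Suppose that $J<\infty$ and that the data are i.i.d. with distribution $F$. Then $n^2D_{nj}\to J/4$ in $L^1$. For every $\tau<J/4$, there are $c,C>0$, depending on $F$ and $\tau$, such that*
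$$\mathbb P\big(D_{nj}\le\tau/n^2\big)\le Ce^{-cn}.$$

*3) Suppose that $J=\infty$. For every $\varepsilon>0$ and infinitely many $n$, there are data with $d_n\le\varepsilon$ and $D_{n0}<0$.*

Part 2) uses the next proposition, which is proved in the appendix. For regular densities, the limit $2J$ is classical in the theory of spacings (see Pyke, 1965).

**Proposition 2.5.** *For i.i.d. data with $J<\infty$, we have $\mathbb E\,y_n^2\le2J$. For each $\eta>0$, there are $c,C>0$ such that $\mathbb P(y_n^2\le2J-\eta)\le Ce^{-cn}$.*

*Proof of Theorem 2.4.* 1) As $t\to0$,
$$(Q(t)-a)^2\le t\int_0^tq^2=o(t), \tag{5}$$
and similarly at the right end. The lower bound on $r_{nj}$ is therefore $-o(1/n)$, uniformly in the data. By (3) and Proposition 2.3, for $n$ large and $d_n$ small,
$$n^2D_{nj}\ge\frac{y_n^2}6-\frac J{12}-\eta(1+y_n). \tag{6}$$
The right side increases with $y_n\ge3\eta$, and $y_n\ge\sqrt J-\eta$. It thus exceeds $\tau$ when $\eta$ is small.

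For optimality, take $X_k=Q(\frac{k-1/2}n)$. Then $d_n\to0$, and $S_k=z_k$ for $1\le k\le n-1$, so $y_n^2\le J$ by the Cauchy–Schwarz inequality. Also $nr_{nj}\to0$ by (5). Proposition 2.3 and (3) give $n^2D_{nj}\to J/6-J/12=J/12$.

2) We have $d_n\le(b-a)\sup|F_n-F|$, and $\mathbb P(\sup|F_n-F|>x)\le2e^{-2nx^2}$ (Massart, 1990). So (6) and $y_n^2\ge2J-\eta$ both hold outside an event of exponentially small probability. Since $2J/6-J/12=J/4$, the tail bound follows.

Proposition 2.5 also gives
$$\mathbb E|y_n^2-2J|\le2\,\mathbb E(2J-y_n^2)_+\to0 .$$
Next, $n\langle S,w\rangle$ is bounded in $L^2$, and it tends to $J/3$ in probability by Proposition 2.3. It therefore converges in $L^1$. Finally, (5) applied at the second uniform order statistic gives $\mathbb E(S_0+S_1)^2=o(1/n)$. The right end is similar, so $n\,\mathbb E|r_{nj}|\to0$. We conclude with (3).

3) We first show that $n\sum_kw_k^2$ is unbounded. Suppose it is bounded by $M^2$, and let $\{\cdot\}$ denote the fractional part. For continuous $\varphi\ge0$ with compact support in $]0,1[$,
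$$\int\varphi(t)(1-2\{nt\})^2\,dQ(t)=\sum_k\varphi(\tfrac kn)\,w_k+o(1)\le M\|\varphi\|_{L^2}+o(1).$$
For every $t$, the Cesàro means in $n$ of $(1-2\{nt\})^2$ have a limit at least $1/3$. For irrational $t$, this follows from equidistribution. For rational $t$, the limit is a trapezoidal sum of the convex function $(1-2u)^2$ on $[0,1]$. Fatou's lemma gives $\int\varphi\,dQ\le3M\|\varphi\|_{L^2}$. Hence $J\le9M^2$, a contradiction.

Let $k_0=\lceil n/2\rceil$. Define $v_1,\dots,v_n$ by $v_{k_0}=Q(\frac{k_0-1/2}n)$ and $v_{k+1}-v_k=w_k$. Since $0\le w_k\le z_k$, each $v_k$ lies between $v_{k_0}$ and $Q(\frac{k-1/2}n)$. Thus $\frac1n\sum|v_k|$ is bounded in $n$.

Choose a nondecreasing Lipschitz function $\tilde Q$ with values between $a$ and $b$ such that $\int|\tilde Q-Q|\le\varepsilon/2$. Set
$$X_k=(1-\theta)\tilde Q(k/n)+\theta v_k .$$
For a small fixed $\theta\in\,]0,\frac12]$, we have $d_n\le\varepsilon$ for all large $n$. By (2),
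$$4n^2D_{n0}\le\frac43\operatorname{Lip}(\tilde Q)^2-\frac\theta3\,n\sum_kw_k^2,$$
which is negative for infinitely many $n$. □

If $J<\infty$ and the data form a stationary ergodic sequence with marginal $F$, then $d_n\to0$ almost surely. Part 1) then gives $\liminf n^2D_{nj}\ge J/12$ almost surely, with no mixing condition.

Under the assumptions of (1), Lemma 2.2 also shows that the remainder in (1) is $\mathcal O(n^{-3})$, and gives its coefficient.

**Proposition 2.6.** *Let the data be i.i.d. with a density $f$ that is positive and $C^1$ on the compact interval $[a,b]$. Put $K=\int_0^1t(1-t)q'(t)^2dt$ and $\Gamma=f(a)^{-2}+f(b)^{-2}$. Then*
$$\mathbb E\,D_{nj}=\frac J{4n^2}+\frac1{n^3}\Big(\frac{K-7J}{24}+\gamma_j\Gamma\Big)+o(n^{-3}),$$
*with $\gamma_0=-\frac7{16}$, $\gamma_1=\frac7{48}$ and $\gamma_2=-\frac5{16}$.*

*Proof.* Write the data as $Q$ applied to a uniform sample. Then $S_k$ is the integral of $q$ over the $k$-th uniform spacing, so
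$$\mathbb ES_k=\int_0^1\binom nk t^k(1-t)^{n-k}q(t)\,dt,\qquad\sum_{k=0}^n\mathbb ES_k^2=\iint(1-|s-t|)^nq(s)q(t)\,ds\,dt. \tag{7}$$
For $k=0,1$, we have $\mathbb ES_k\sim q(0)/n$ and $\mathbb ES_k^2\sim2q(0)^2/n^2$. Also $\mathbb ES_0S_1\sim q(0)^2/n^2$, and the right end is similar. Since $\int_0^{1-u}q(s)q(s+u)\,ds=J-u\Gamma/2+\mathcal O(u^2)$,
$$\sum_{k=1}^{n-1}\mathbb ES_k^2=\frac{2J}n-\frac{2J+3\Gamma}{n^2}+o(n^{-2}).$$

Let $V$ be uniform on $[0,1]$ and, given $V$, let $nW$ be binomial with parameters $(n,V)$. Then $W$ is uniform on $\{0,\frac1n,\dots,1\}$, and $\sum_{k=0}^nq(\frac kn)\,\mathbb ES_k=\mathbb E\,q(V)q(W)$. The trapezoidal rule and Taylor's formula give
$$\mathbb E\,q(W)^2=J+\frac{\Gamma/2-J}n+o(n^{-1}),\qquad\mathbb E\big(q(V)-q(W)\big)^2=\frac Kn+o(n^{-1}).$$
By symmetry of the weight, $3nw_k=q(\frac kn)+o(n^{-1})$ uniformly in $k$. Using $\mathbb E\,q(V)^2=J$ and removing the terms $k=0$ and $k=n$, we get
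$$\sum_{k=1}^{n-1}w_k\,\mathbb ES_k=\frac J{3n}-\frac{2J+2K+3\Gamma}{12n^2}+o(n^{-2}).$$
Now (2) gives the case $j=0$.

Since $I_n\sim q(0)/(24n^2)$, the two expressions in (4) have means equivalent to $\frac7{12}q(0)^2n^{-3}$ and $\frac18q(0)^2n^{-3}$. This gives $\gamma_1$ and $\gamma_2$. □

### 2.4. Arbitrary distributions

When $J=\infty$, Theorem 2.4 shows that unfavourable samples exist arbitrarily close to $F$. The next result shows that they are rare unless the extreme quantiles carry much of the weight. For $L\ge1$, let
$$\rho_n(L)=\sum_{k:\ \min(k,n-k)\le L}z_k^2\ \Big/\ \sum_{k=0}^nz_k^2 .$$

**Theorem 2.7.** *There are absolute constants $c,C>0$ with the following property. Let the data be i.i.d. with any distribution $F$ of finite variance, compactly supported if $j=1,2$. If the $z_k$ are not all zero, then for every $L\ge1$,*
$$\mathbb P(D_{nj}\le0)\le C\Big(\frac1{\sqrt L}+e^{-c/\rho_n(L)}\Big),$$
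*where the last term is zero if $\rho_n(L)=0$.*

The proof is in the appendix. By (3), a loss requires the spacings to be well aligned with the fixed vector $w$. The observations in the two tails shift the ranks of all the others by a random amount, spread over about $\sqrt L$ values. We show that, outside a negligible event, the expected number of shifts producing an alignment is bounded.

**Corollary 2.8.** *Let the data be i.i.d., with $a$ and $b$ finite. Suppose that $F(a+x)/x^2\to\infty$ and $(1-F(b-x))/x^2\to\infty$ as $x\downarrow0$. Then $\mathbb P(D_{nj}>0)\to1$ for $j=0,1,2$. If $F$ has atoms at $a$ and $b$, then $\mathbb P(D_{nj}\le0)=\mathcal O(n^{-1/2})$.*

*Proof.* The assumptions give $Q(t)-a=o(\sqrt t)$ and $b-Q(1-t)=o(\sqrt t)$. For fixed $L$, the numerator of $\rho_n(L)$ is therefore $o(1/n)$. By the Cauchy–Schwarz inequality, the denominator is at least $(b-a+o(1))^2/n$. Let $n\to\infty$ and then $L\to\infty$. If there are atoms at both ends, then $\rho_n(\delta n)=0$ for some $\delta>0$ and all large $n$. □

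The term $L^{-1/2}$ in Theorem 2.7 is of the optimal order. Let $L\le n/2-1$ be an integer, and let $X_1$ equal $0$ with probability $(L+1)/n$ and $1$ otherwise. Then $w_{L+1}=1$ and $\rho_n(L)=0$. With probability of order $L^{-1/2}$, the sample contains exactly $L+1$ zeros, and in that case $4nD_{nj}=-1/3$.

Some condition on the tails is also needed. For the standard exponential law, $S_{n-k}=\xi_k/k$ with independent standard exponential variables $\xi_k$, and $w_{n-k}$ is a positive number of order $1/k$ that does not depend on $n$. By (2), $4nD_{n0}$ tends in distribution to the sum of an $L^1$-convergent series of independent terms. Each term is negative with positive probability, hence so is the sum. Therefore $\liminf\mathbb P(D_{n0}<0)>0$.

### 2.5. Other plotting positions

For $\alpha,\beta\in[0,1]$, let $p_k=(k-\alpha)/(n+1-\alpha-\beta)$. Consider the polygon through the points $(p_k,X_k^*)$, extended by constants, and let $D_n^{\alpha,\beta}$ be its gain over $F_n^{-1}$. This family contains all six continuous definitions of Hyndman and Fan (1996), and $\alpha=\beta=\frac12$ gives $G_{n0}^{-1}$.

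**Theorem 2.9.** *Let the data be i.i.d. with a density that is positive and continuous on the compact interval $[a,b]$. If $(\alpha,\beta)\ne(\frac12,\frac12)$, then $n^{3/2}D_n^{\alpha,\beta}$ converges in distribution to a centred normal law with positive variance. In particular, $\mathbb P(D_n^{\alpha,\beta}>0)\to\frac12$.*

*Proof.* Since $\frac{k-1}n\le p_k\le\frac kn$, the polygon differs from $F_n^{-1}$ by $\sum_{k=1}^{n-1}S_k\delta_k$, where $|\delta_k|\le1$ and $\delta_k$ vanishes outside $[p_k,p_{k+1}]$. With $\zeta(t)=\frac12-\alpha-(1-\alpha-\beta)t$,
$$\int\delta_k=\frac kn-\frac{p_k+p_{k+1}}2=-\frac{\zeta(k/n)}n+\mathcal O(n^{-2}).$$
On $]p_k,p_{k+1}[$, we have $F_n^{-1}-Q=X_k^*-Q(\frac kn)+\mathcal O(S_k+\frac1n)$. Also $\sum S_k^2=\mathcal O_p(n^{-1})$ by (7). Hence
$$D_n^{\alpha,\beta}=\frac2n\sum_{k=1}^{n-1}\zeta(\tfrac kn)\,S_k\,(F_n^{-1}-Q)(\tfrac kn)+\mathcal O_p(n^{-2}).$$

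The uniform quantile process converges in distribution, for the supremum norm, to a Brownian bridge $B$ (Shorack and Wellner, 1986, Chapter 3). As $Q$ is $C^1$ on $[0,1]$, the process $\sqrt n(F_n^{-1}-Q)$ converges to $qB$. The measure with mass $S_k$ at $k/n$ converges weakly to $q(t)\,dt$ almost surely. So $n^{3/2}D_n^{\alpha,\beta}$ tends in distribution to $2\int_0^1\zeta q^2B\,dt$. The variance is positive because $\zeta\not\equiv0$ and the covariance of $B$ is strictly positive definite. □

## 3. Discussion

The improvement found in mean by Blanke and Bosq (2021) is a property of the individual sample as soon as $J<\infty$. One third of it, $J/(12n^2)$, is guaranteed asymptotically by the consistency of $F_n$ alone. The other two thirds come from the irregularity of i.i.d. spacings. For positive continuous densities on a compact interval, Theorems 2.4 and 2.9 also single out Hazen's positions: within the usual family, they alone beat the sample quantile function with probability tending to one.

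The results have limits. The constants in the probability bounds are not explicit. The samplewise gain does not extend to all distributions, as the exponential example shows. We also make no comparison with kernel estimators, whose mean gain is of larger order for smooth densities.

Two questions remain open. One is the exact exponential rate in Theorem 2.4. The other is whether exponential decay of $\mathbb P(D_{n0}\le0)$ for i.i.d. data forces $J<\infty$.

## Appendix

Write $X_i=Q(U_i/n)$, with $U_1,U_2,\dots$ independent and uniform on $]0,n[$. Let $N(x)=\#\{i\le n:U_i\le x\}$, and define a measure $\nu$ by $\nu([x,y[)=Q(y/n)-Q(x/n)$. With the cells $C_k=[k-\frac12,k+\frac12[$, we have
$$S_k=\nu\{x:N(x)=k\},\qquad z_k=\nu(C_k),\qquad1\le k\le n-1 .$$
For a finite positive measure $\mu$ carried by $C_1\cup\dots\cup C_{n-1}$, set $T_k=\mu\{x:N(x)=k\}$ for $k\in\mathbb Z$. Then
$$\|T\|^2=\iint\mathbb I_{N(x)=N(y)}\,d\mu(x)\,d\mu(y),\qquad\widehat T(\xi)=\sum_kT_ke^{ik\xi}=\int e^{i\xi N(x)}\,d\mu(x).$$

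**Lemma A.1.** *Let $\lambda>1$, $\ell\ge1$ and $g(x)=e^{-\lambda|x|}(1-|x|/\ell)_+$. There is $c=c(\lambda,\ell)>0$ such that, for $t>0$,*
$$\mathbb P\Big(\|T\|^2\le\iint g(x-y)\,d\mu\,d\mu-t\Big)\le\exp\Big(-\frac{ct^2}{\sum_k\mu(C_k)^4}\Big)+e^{-cn}.$$

*Proof.* Let $\Pi$ consist of the first $U_i$, their number being an independent Poisson variable with mean $\lambda n$. It is a Poisson process of intensity $\lambda$, and it contains $U_1,\dots,U_n$ except with probability at most $e^{-cn}$.

Partition the line into intervals $A$ of length $\ell$, and put
$$Y_A=\iint_{A\times A}\mathbb I\{\Pi\text{ has no point in }]x\wedge y,x\vee y]\}\,d\mu\,d\mu .$$
These variables are independent, and $0\le Y_A\le\mu(A)^2$. When $\Pi$ contains the sample, $\sum_AY_A\le\|T\|^2$.

The average of $\sum_A\mathbb EY_A$ over the translates of the partition is $\iint g(x-y)\,d\mu\,d\mu$. Choose a translate that achieves at least this value. The inequality of Hoeffding (1963) gives
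$$\mathbb P\Big(\sum_A(Y_A-\mathbb EY_A)\le-t\Big)\le\exp\Big(-2t^2\Big/\sum_A\mu(A)^4\Big).$$
Finally, $\sum_A\mu(A)^4\le C(\ell)\sum_k\mu(C_k)^4$. □

**Lemma A.2.** *Suppose that $\sum_k\mu(C_k)^2=1$. There is an absolute constant $C$ such that*

*(a) $\mathbb P(\|T\|^2\le t)\le Ce^{-1/t}$ for $t>0$;*

*(b) $\mathbb E|\widehat T(\xi)|^4\le C(1-\cos\xi)^{-2}$.*

*Proof.* (a) The $M_k$ sample points lying in $C_k$ cut it into at most $M_k+1$ pieces. By the Cauchy–Schwarz and Jensen inequalities,
$$\|T\|^2\ge\sum_k\frac{\mu(C_k)^2}{M_k+1}\ge\Big(\sum_k\mu(C_k)^2(M_k+1)\Big)^{-1}.$$
By convexity, $\mathbb E\exp(\|T\|^{-2})\le\max_k\mathbb Ee^{M_k+1}\le e^e$. Apply Markov's inequality.

(b) We have $\mathbb E|\widehat T(\xi)|^4=\int(\mathbb Ee^{i\xi V})^n\,d\mu^{\otimes4}$, where
$$V=\mathbb I_{U_1\le x_1}+\mathbb I_{U_1\le x_2}-\mathbb I_{U_1\le x_3}-\mathbb I_{U_1\le x_4}.$$
Let $x_1^*\le\dots\le x_4^*$ be the ordered $x_i$. The variable $V$ is odd with probability $p$, where $np=(x_2^*-x_1^*)+(x_4^*-x_3^*)$. Its values lie in one of the sets $\{-1,0,1\}$, $\{0,1,2\}$ and $\{0,-1,-2\}$. So each odd value differs from each even value by exactly $1$.

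With $u=1-\cos\xi$, it follows that $|\mathbb Ee^{i\xi V}|^2\le1-2p(1-p)u$. Hence
$$|\mathbb Ee^{i\xi V}|^n\le e^{-npu/2}+e^{-n(1-p)u/2}.$$
Let $d$ be the distance on the circle $\mathbb R/n\mathbb Z$. Then $np\ge d(x_1^*,x_2^*)+d(x_3^*,x_4^*)$ and $n(1-p)\ge d(x_2^*,x_3^*)+d(x_4^*,x_1^*)$. Summing over the three pairings of four points,
$$\mathbb E|\widehat T(\xi)|^4\le3\Big(\iint e^{-u\,d(x,y)/2}\,d\mu\,d\mu\Big)^2 .$$
Split the double integral over pairs of cells, and use $2\mu(C_k)\mu(C_l)\le\mu(C_k)^2+\mu(C_l)^2$. It is then at most $e\sum_{k\in\mathbb Z}e^{-u|k|/2}\le C/u$. □

**Proof of Proposition 2.5.** The second identity in (7) holds for every $q\in L^2$. With $2q(s)q(t)\le q(s)^2+q(t)^2$, it gives $\mathbb E\,y_n^2\le2nJ/(n+1)$.

Let $\bar q=\min(q,M)\,\mathbb I_{[\delta,1-\delta]}$. Since $\int g\to2$ as $\lambda\to1$ and $\ell\to\infty$, we can fix $M,\delta,\lambda,\ell$ such that $(\int g)(\int\bar q^2)>2J-\eta/3$. Let $\mu\le\nu$ have density $\bar q(x/n)/n$. By continuity of translations in $L^2$,
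$$n\iint g(x-y)\,d\mu\,d\mu\to\Big(\int g\Big)\Big(\int\bar q^2\Big).$$
Moreover $\sum_k\mu(C_k)^4\le M^4n^{-3}$. Lemma A.1 with $t=\eta/(3n)$ shows that $n\|T\|^2>2J-\eta$, except with exponentially small probability.

Outside another event of exponentially small probability, each of $]0,\delta n[$ and $]n-\delta n,n[$ contains at least two sample points. In that case $\|S\|\ge\|T\|$. □

**Proof of Theorem 2.7.** All constants below are absolute. Write $\rho=\rho_n(L)$. By increasing $C$, we may assume that $L$ is large and $\rho\le\frac12$. In particular, $n>2L$.

*Step 1: removing the ends.* Take $m\in\mathbb Z+\frac12$ with $L/4\le m\le L/3$, and let $\mu$ be the restriction of $\nu$ to $I=[m,n-m[$. Rescale $Q$ so that $\sum_k\mu(C_k)^2=1$. The numerator of $\rho$ is then at most $2\rho$. Let $w'_k=w_k\,\mathbb I_{L<k<n-L}$, so that $\|w'\|\le1$.

By Chernoff's bound, except with probability $Ce^{-cL}$, each of the two intervals outside $I$ contains between $m/2$ and $L$ sample points. On this event, $T$ vanishes outside $\{2,\dots,n-2\}$ and $T_k\le S_k$, with equality for $L<k<n-L$. If moreover $D_{nj}\le0$, then (3) gives
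$$\tfrac23\|S\|^2\le\langle T,w'\rangle+\sqrt{2\rho}\,\|S\|+2\rho .$$
By Lemma A.2(a), $\|T\|^2\ge800\rho$ except with probability $Ce^{-c/\rho}$. When this holds, $\sqrt{2\rho}\le\|S\|/20$, and therefore
$$\langle T,w'\rangle\ge0.6\,\|T\|^2. \tag{8}$$
It remains to show that (8) has probability at most $C/\sqrt L$.

*Step 2: the random shift.* Let $\mathcal G$ be generated by the set of sample points in $I$, and let $R$ be the number of sample points outside $I$. Given $\mathcal G$, the number $Z$ of points to the left of $I$ is binomial with parameters $(R,\frac12)$. The sequence $T$ is a $\mathcal G$-measurable sequence shifted by $Z$. In particular, all shift-invariant functions of $T$ are $\mathcal G$-measurable.

Let $\mathcal N$ be the number of integer shifts of $T$ that satisfy (8). Since $\max_k\mathbb P(Z=k\mid\mathcal G)\le R^{-1/2}$,
$$\mathbb P\big((8)\text{ holds}\mid\mathcal G\big)\le2\mathcal N/\sqrt L\qquad\text{on }\{R\ge m\}. \tag{9}$$
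By Step 1, $\mathbb P(R<m)\le Ce^{-cL}$.

*Step 3: low frequencies.* For $h>0$, let $\kappa_k=\tanh(h/2)\,e^{-h|k|}$. Its Fourier transform satisfies
$$\widehat\kappa(\xi)=\frac{\cosh h-1}{\cosh h-\cos\xi}\in\,]0,1],\qquad1-\widehat\kappa(\xi)\le\frac{2(1-\cos\xi)}{h^2}. \tag{10}$$
Let $E_h\in\mathcal G$ be the event on which
$$\|T\|^2\ge h^{1/16}\qquad\text{and}\qquad\langle T,\kappa*T\rangle^{1/2}\langle w',\kappa*w'\rangle^{1/2}\le0.58\,\|T\|^2 .$$
We claim that, for a small absolute constant $h_0$,
$$\mathbb P(E_h^c)\le C\exp(-ch^{-1/16})\qquad\text{for }1/n\le h\le h_0. \tag{11}$$

Put $\epsilon=0.01$, assume $h\le\epsilon$, and let $h'=(1-\epsilon)h$. Consider the positive semidefinite quadratic form
$$\mathcal E(\mu)=\frac{h'}2\iint e^{-h'|x-y|}\,d\mu\,d\mu .$$
Since $w'_k\le\mu(C_k)$ and $\tanh(h/2)\le h/2$,
$$\langle w',\kappa*w'\rangle\le\frac{e^h}{1-\epsilon}\,\mathcal E(\mu)\le1.04\,\mathcal E(\mu). \tag{12}$$

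Next, $\langle T,\kappa*T\rangle\le\frac h2\iint e^{-hM}\,d\mu\,d\mu$, where $M=|N(x)-N(y)|$ is binomial with mean $r=|x-y|$. Distinguishing whether or not $M\ge(1-\epsilon)r-\epsilon/h$, we get
$$e^{-hM}\le e^{\epsilon}e^{-h'r}+\exp\big(-(h+\epsilon)M+\epsilon(1-\epsilon)r-\epsilon^2/h\big).$$
For $0\le u\le2\epsilon$, we have $\mathbb Ee^{-uM}\le e^{-r(1-e^{-u})}\le e^{-(1-\epsilon)ur}$. So the last term has mean at most $e^{-\epsilon^2/h}e^{-h'r}$. Apply Markov's inequality to its double integral. Except with probability $\epsilon^{-1}e^{-\epsilon^2/h}$,
$$\langle T,\kappa*T\rangle\le\frac{e^\epsilon+\epsilon}{1-\epsilon}\,\mathcal E(\mu)\le1.04\,\mathcal E(\mu). \tag{13}$$

We now compare $\mathcal E(\mu)$ with $\|T\|^2$. Fix $\lambda$ and $\ell$ such that $\int g>1.9$. The Fourier transform $\widehat g$ is the convolution of $2\lambda/(\lambda^2+\xi^2)$ with a probability density. It is thus continuous and at least $c/(1+\xi^2)$, and it exceeds $1.9$ near the origin. For $h_0$ small, it follows that $\widehat g(\xi)\ge1.9\,h'^2/(h'^2+\xi^2)$ for all $\xi$. Hence, for every finite measure $\mu_1$,
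$$\iint g(x-y)\,d\mu_1\,d\mu_1\ge1.9\,\mathcal E(\mu_1).$$

Write $\mu=\mu_1+\mu_2$, where $\mu_2$ is the restriction of $\mu$ to the cells of mass greater than $h^{1/4}$. The total mass of $\mu_2$ is at most $h^{-1/4}$, so $\mathcal E(\mu_2)\le h^{1/2}$. Also $\sum_k\mu_1(C_k)^4\le h^{1/2}$. Apply Lemma A.1 to $\mu_1\le\mu$ with $t=h^{1/8}$. Except with probability $\exp(-ch^{-1/4})+e^{-cn}$, we get $\|T\|^2\ge1.9\,\mathcal E(\mu_1)-h^{1/8}$. Since $\mathcal E(\mu)\le1.01\,\mathcal E(\mu_1)+101\,\mathcal E(\mu_2)$, this gives
$$1.04\,\mathcal E(\mu)\le0.56\,\|T\|^2+Ch^{1/8}. \tag{14}$$

By Lemma A.2(a), $\|T\|^2\ge h^{1/16}$ except with probability $C\exp(-h^{-1/16})$. For $h_0$ small, the right side of (14) is then at most $0.58\|T\|^2$. Together with (12), (13) and $n\ge1/h$, this proves (11).

*Step 4: high frequencies.* Since $\widehat\kappa>0$, the Cauchy–Schwarz inequality shows that, on $E_h$, every shift $T'$ of $T$ satisfies $\langle T',\kappa*w'\rangle\le0.58\|T\|^2$. Each shift counted by $\mathcal N$ therefore satisfies
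$$\langle T',w'-\kappa*w'\rangle\ge0.02\,h^{1/16}.$$
Sum the squares over all shifts and use Parseval's identity. On $E_h$,
$$\mathcal N\le Ch^{-1/8}\,\Xi_h,\qquad\Xi_h=\frac1{2\pi}\int_{-\pi}^{\pi}|\widehat T|^2\,(1-\widehat\kappa)^2\,|\widehat{w'}|^2\,d\xi .$$
Minkowski's inequality, Lemma A.2(b), (10) and $\|w'\|\le1$ give $(\mathbb E\,\Xi_h^2)^{1/2}\le Ch^{-2}$.

*Step 5: conclusion.* Let $h_i=2^{-i}h_0$ for $0\le i\le i_*$, where $i_*$ is the last index with $h_i\ge1/n$. By (11), the probability that none of the events $E_{h_i}$ occurs is at most $C\exp(-cn^{1/16})\le C/\sqrt L$.

Let $A_i\in\mathcal G$ be the event that $i$ is the first index for which $E_{h_i}$ occurs. By Step 4 and the Cauchy–Schwarz inequality,
$$\sum_{i=0}^{i_*}\mathbb E(\mathcal N\,\mathbb I_{A_i})\le Ch_0^{-17/8}+C\sum_{i=1}^{i_*}h_i^{-17/8}\,\mathbb P(E_{h_{i-1}}^c)^{1/2}.$$
By (11), the right side is bounded by an absolute constant. Then (9) shows that (8) has probability at most $C/\sqrt L$, which completes the proof. □
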